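\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\dP}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sens}{sens}

\title{Hamiltonian Property Testing at Large Norm:\\ Testability versus Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

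\begin{document}
\maketitle

\begin{abstract}
Locality of an $n$-qubit Hamiltonian can be tested with a total evolution time independent of $n$ if the whole Hamiltonian has operator norm at most one. Many-body Hamiltonians do not satisfy this normalization. We study testing for $H=K+V$, where the unknown background $K$ has the property and arbitrarily large norm, and only the perturbation $V$ has operator norm at most one. Distance is measured in the normalized Frobenius norm, and the tester has forward time evolution, ancillas and arbitrarily fast control.
First, we characterize the testable properties. For every property specified by a set of at most half of all Pauli strings and every accuracy $\eps\le 1/6$, the optimal evolution time lies between $\Omega(D^{1/4}/\eps)$ and $O(D^2/\eps^2)$, where $D-1$ is the overhead of reversing time for Hamiltonians with the property by Pauli pulses. Such a property is therefore testable at size-independent cost if and only if it is reversible at size-independent cost.
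Second, for $n^{-1/4}\le\eps\le1/6$, testing $2$-locality or $3$-locality takes time $\Theta(\sqrt n/\eps)$, whereas $O(1/\eps)$ suffices with inverse evolution.
Finally, the cost of testing $2$-locality remains polynomial in $n$ when the background has bounded couplings on an unknown sparse graph. It is $\Omega(n^{1/8}/\eps)$ already for degree one, and $\tilde\Theta(n^{1/4}/\eps)$ for logarithmic degree in the same range of $\eps$.
\end{abstract}

\section{Introduction}

Efficient algorithms for learning a Hamiltonian from its dynamics rely on structural assumptions, most often on locality. Bluhm, Caro and Oufkir \cite{BCO26} introduced Hamiltonian property testing as a way to check such assumptions before learning, and to detect unwanted terms in a device. They showed that locality can be tested in the normalized Frobenius norm at a cost independent of the number of qubits $n$. For large $n$, the optimal total evolution time at accuracy $\eps$ is now known to be $\Theta(1/\eps^2)$ \cite{KL25,ELZ26,ACC26}.

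These results assume $\norm{H}_\infty\le1$. A many-body Hamiltonian with couplings of order one has norm of order $n$. After rescaling, the known testers need time of order $n/\eps^2$ to find a single unwanted term of strength $\eps$ in it. In comparison, all coefficients of a local Hamiltonian of bounded degree can be learned to accuracy $\eps$ in time $O(\log(n)/\eps)$, even if the interaction graph is unknown \cite{BLMT24}. So the question behind Hamiltonian property testing has remained open: can one check the structure of a large system cheaply, without paying for the many allowed terms that one does not know?

In this work, we show that the answer is determined by the cost of time reversal. If the allowed terms can be undone cheaply by a pulse sequence, their strength does not affect the evolution time needed for testing. If they cannot, they hide a generic perturbation from every short forward-time experiment. Locality on a known lattice is of the first kind, and $k$-locality for $k\ge2$ is of the second.

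\subsection{Problem statement: Property testing at large norm}

Let $\dP=\{\dI,X,Y,Z\}^{\otimes n}$. As in \cite{BCO26}, a property is given by a set $S\subseteq\dP\setminus\{\dI\}$, and $\Pi_S$ denotes the real span of $S$. The set $S_k$ of strings of weight between $1$ and $k$ describes $k$-locality. We write $H^\perp$ for the part of the Pauli expansion of a traceless $H$ that lies outside $S$. All Schatten norms in this paper are normalized, so $\norm{H^\perp}_2$ is the normalized Frobenius distance from $H$ to $\Pi_S$.

\begin{definition}[Property testing at large norm]\label{def:problem}
Fix $S$, $\eps\in(0,1)$ and $B<\infty$. The tester has access to $e^{-\ii tH}$, $t\ge0$, for an unknown traceless $H$ with $\norm{H}_\infty\le B$. It is promised that
\[
H=K+V,\qquad K\in\Pi_S,\qquad\norm{V}_\infty\le1 .
\]
It must decide, with success probability at least $2/3$, whether (i) $H\in\Pi_S$ or (ii) $\norm{H^\perp}_2\ge\eps$. We denote by $T(S,\eps)$ the supremum over $B$ of the optimal total evolution time.
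\end{definition}

We call $K$ the \emph{background} and $V$ the \emph{perturbation}. Our testers use $B$ only to decide how fast to apply their control operations. The cost measure throughout is total evolution time, and the number of queries does grow with $B$.

Some promise on $V$ is necessary. Without one, the hard instances of \cite{ELZ26,ACC26} can simply be rescaled. They have no background, and they are hard because $V$ is very large on a very small fraction of the Hilbert space. Under our promise, those results give only $\Omega(1/\eps^2)$. The perturbations in our lower bounds satisfy $\norm V_\infty\le6\eps$, and they would be easy to detect if $K$ were known.

\subsection{Main results}

Conjugating short evolutions by Pauli strings can change the sign of a Hamiltonian, as in a spin echo. We define the \emph{echo time} of $S$ as
\begin{equation}\label{eq:D}
D(S)=1+\min\Big\{\sum_{Q\in\dP}\mu(Q)\;:\;\mu\ge0,\ \sum_{Q\in\dP}\mu(Q)\,QKQ=-K\ \text{ for all }K\in\Pi_S\Big\}.
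\end{equation}
It is the forward time needed to run an unknown $K\in\Pi_S$ for unit time and then undo this evolution with Pauli pulses. Our first result (Theorems~\ref{thm:lower-general} and~\ref{thm:upper-general}) says that this linear program governs all testers, including those with entangled ancillas and arbitrary coherent control.

\begin{theorem}[Testability and reversibility -- Informal]\label{inf:general}
For all sufficiently large $n$, all $S$ with $|S|\le4^n/2$ and all $\eps\le1/6$,
\[
\frac{D(S)^{1/4}}{16\,\eps}\;\le\;T(S,\eps)\;\le\;O\Big(\frac{D(S)^2}{\eps^2}\Big).
\]
\end{theorem}

For fixed $\eps$, a family of such properties is thus testable in constant, polylogarithmic or polynomial time exactly when its echo time is constant, polylogarithmic or polynomial, respectively. For example, finite-range locality on a known lattice can be tested in time $O(1/\eps^2)$, whatever the size of the lattice and the strength of the couplings. Testing whether two halves of a system interact at all takes time $\Omega(2^{n/4}/\eps)$ if their internal Hamiltonians are unrestricted (Remark~\ref{rem:examples}).

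For locality we obtain sharper bounds (Theorems~\ref{thm:lower-local} and~\ref{thm:upper-local}).

\begin{theorem}[Locality testing -- Informal]\label{inf:local}
For $k\in\{2,3\}$ and $n^{-1/4}\le\eps\le1/6$,
\[
T(S_k,\eps)=\Theta(\sqrt n/\eps).
\]
The lower bound holds already for $B=O(n)$, with a classical Ising background. For every fixed $k\ge2$ and all $\eps\le1/6$, we have $\Omega(n^{\lfloor k/2\rfloor/2}/\eps)\le T(S_k,\eps)\le O(n^{2k}/\eps^2)$.
\end{theorem}

With inverse evolution, time $O(1/\eps)$ suffices for every $S$ and $B$ (Remark~\ref{rem:inverse}). For $\norm H_\infty\le1$, inverse evolution gives a quadratic advantage in locality testing. For extensive Hamiltonians the advantage is therefore unbounded, even at constant accuracy.

The background in Theorem~\ref{inf:local} couples all pairs of qubits. Our last result (Theorems~\ref{thm:lower-sparse} and~\ref{thm:upper-sparse}) shows that sparsity does not remove the obstruction when the graph is unknown.

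\begin{theorem}[Sparse backgrounds -- Informal]\label{inf:sparse}
Let $\eps\le1/6$ and $1\le\Delta\le\lceil\log_2n\rceil$. Suppose that $K$ is promised to be $2$-local, with coefficients in $[-1,1]$ and an unknown interaction graph of degree at most $\Delta$. Then testing $2$-locality requires time $\Omega(n^{\Delta/(4\Delta+4)}/\eps)$, and time $\tilde O(n^{1/4}/\eps+1/\eps^2)$ suffices.
\end{theorem}

Here and below, a tilde hides factors polylogarithmic in $n/\eps$. In particular, the assumption under which \cite{BLMT24} learn each coefficient in logarithmic time cannot be verified, to constant Frobenius accuracy, in time $o(n^{1/8})$. For $2$-locality and $n^{-1/4}\le\eps\le1/6$, our results give the following picture.

\begin{center}
\begin{tabular}{ll}
Interaction graph of the background & Forward evolution time\\ \hline
known, of bounded degree & $O(1/\eps^2)$\\
unknown, of degree $\lceil\log_2 n\rceil$, with bounded couplings & $\tilde\Theta(n^{1/4}/\eps)$\\
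unrestricted & $\Theta(\sqrt n/\eps)$
\end{tabular}
\end{center}

\subsection{Related work}

\paragraph{Hamiltonian property testing.}
After \cite{BCO26}, testers for locality and other properties were developed in \cite{ADE25,KL25,KK26}. Kallaugher and Liang \cite{KL25} achieved time $O(1/\eps^2)$, which becomes $O(B/\eps^2)$ at norm $B$. They confine the evolution to a subspace of Bell states by the Zeno effect, and we use this idea in two of our testers. The closest lower bounds are those of Escudero Guti\'errez, Lee and Zur \cite{ELZ26} and of Allen, Caro, Chen, Gur and Lowe \cite{ACC26}, which follow work of Tang and Wright \cite{TW25} on unitary oracles. They compare $H=0$ with a random diagonal Hamiltonian. In our instances, both hypotheses share a random background, and this background is the source of hardness.

\paragraph{Time reversal by pulses.}
Inverting a Hamiltonian by averaging over conjugations is a classical technique of quantum control \cite{WRJB02}, and optimizing Pauli pulse sequences by linear programming is standard \cite{BHK24}. Janzing, Wocjan and Beth \cite{JWB02} proved that inverting all-to-all Ising interactions by local pulses has overhead linear in $n$. The positivity of $(\sum_iZ_i)^2$, which underlies that bound, is also the starting point of our bound for $2$-locality. Our contribution is to show that such obstructions constrain every tester, including those that never attempt to reverse or decouple anything.

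\paragraph{Hamiltonian learning.}
Our tester for sparse backgrounds contains a coarse learning step, based on Hamiltonian reshaping \cite{HTFS23} and robust phase estimation \cite{KLY15}. Lower bounds for learning are known under limited control \cite{DOS24} and in terms of the number of parameters \cite{CLS25}. They do not apply to testers, which need not learn the background.

\subsection{Techniques and proof overview}

\paragraph{Intuition.}
By Fermi's golden rule, a background with energy spread $\sigma$ slows the transitions caused by a generic perturbation to a rate of about $\eps^2/\sigma$. A tester can learn and cancel part of the background, which takes time. It can also decouple the background, which weakens the perturbation as well. This heuristic suggests our testers, but it is not used in the proofs.

\paragraph{Lower bounds.}
We take $V$ from the Gaussian unitary ensemble. By the heat equation, the advantage of a tester is then controlled by the Laplacian of its acceptance probability, averaged over $K$. A superposition of all Pauli perturbations leaves the system maximally entangled with a reference register that the tester cannot touch. The Laplacian is large only if the system then stays in this entangled state for a long time.

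To bound that time, we purify the randomness of $K$, as in the adversary method \cite{BY23,ELZ26}. The variables Fourier-conjugate to the couplings record the time spent evolving under each term (compare \cite{TW25,ACC26}). From a dual solution of \eqref{eq:D} we build an observable on these variables and the reference. It never decreases, whatever the tester does, and it increases at rate $D(S)$ in the entangled state. A bounded function of this observable cannot increase for long. This is a positive commutator estimate of the kind used in scattering theory \cite{Kat68}. For sparse backgrounds, we show that a tester of duration $T$ cannot tell rare couplings of size $1/T$ from a background with dense, much weaker Gaussian couplings.

\paragraph{Upper bounds.}
An echo sequence for $K$ need not reverse $V$. We nevertheless obtain from it two effective Hamiltonians of bounded norm whose difference exposes $H^\perp$. For $k\in\{2,3\}$, we average $H$ over $N\approx n$ random Pauli conjugations, which shrinks every term by about $\sqrt N$. We then cancel the remaining two-body terms exactly by Gaussian rounding, in the spirit of Krivine \cite{Kri79}.

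\subsection{Directions for future work}

Theorem~\ref{inf:general} determines the testing time only up to a polynomial. We also do not know the exact exponent of $n$ for $k\ge4$ or for unknown graphs of constant degree. Our hard perturbations consist mostly of high-weight strings, and it would be interesting to know how the cost depends on a bound on their weight. Finally, we have not optimized the number of queries or the speed of the control.

\section{Preliminaries}

\subsection{Notation and basic definitions}

Let $d=2^n$, $\tau=\Tr/d$ and $\norm X_q=\tau(|X|^q)^{1/q}$. For $P,Q\in\dP$, define $\chi(P,Q)\in\{\pm1\}$ by $QPQ=\chi(P,Q)P$. The functions $\chi(P,\cdot)$ are orthonormal for uniformly random $Q$. A Pauli channel is an average of Pauli conjugations. It multiplies each $P$ by a real number, its \emph{multiplier}, and it contracts all Schatten norms.

We write $\ket\Omega=d^{-1/2}\sum_j\ket{jj}$ and $\omega=\ket\Omega\bra\Omega$. The vectors $(P\otimes\dI)\ket\Omega$ form the Bell basis. With a bar for complex conjugation,
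\begin{equation}\label{eq:omega}
\omega=d^{-2}\sum_{Q\in\dP}Q\otimes\bar Q,\qquad\omega(\dI\otimes X)\omega=\tau(X)\,\omega .
\end{equation}
We use hypercontractivity \cite{MO10}: a $k$-local Hermitian $X$ satisfies $\norm X_q\le(q-1)^{k/2}\norm X_2$ for $q\ge2$. For $S=S_k$, the operator $H^\perp$ is $V$ minus its $k$-local part, so
\begin{equation}\label{eq:four}
\norm{H^\perp}_4\le1+3^{k/2}.
\end{equation}

\subsection{The echo time}

The program \eqref{eq:D} is feasible, as one can take $\mu(Q)=1$ for all $Q\ne\dI$ and $\mu(\dI)=0$. Its constraints read $\sum_Q\mu(Q)\chi(P,Q)=-1$ for $P\in S$. Linear programming duality gives
\begin{equation}\label{eq:dual}
D(S)=\max\Big\{f(\dI)\;:\;f=1+\sum_{P\in S}c_P\,\chi(P,\cdot)\ge0\Big\}.
\end{equation}
Every feasible $f$ has $|c_P|\le\E f=1$. Hence $D(S)\le1+|S|$.

\begin{remark}[Examples]\label{rem:examples}
Suppose the qubits can be coloured with $m$ colours so that no string in $S$ acts on two qubits of the same colour. Conjugating all qubits of each colour by one common random Pauli annihilates $\Pi_S$, and applies the identity with probability $4^{-m}$. So $D(S)\le4^m$, which covers known graphs of bounded degree. If $S$ contains all non-identity strings on some $m$ qubits, then setting $c_P=1$ on these strings shows $D(S)\ge4^m$.

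A size restriction is needed in Theorem~\ref{inf:general}. If $S$ omits just one non-identity string $P$, then $D(S)\ge4^{n-1}$. Yet averaging over the strings that commute with $P$ isolates its coefficient, so testing is easy.
\end{remark}

\subsection{Types of strategies}

We use the coherent strategies of \cite{BCO26}. A tester acts on the system $A$ and a workspace $W$ of arbitrary finite dimension. It alternates arbitrary unitaries on $AW$ with forward evolutions on $A$ of total duration $T$, and accepts according to a projector $M$. We denote its acceptance probability by $p(H)$. This is a smooth function on all Hermitian matrices, with bounded derivatives of every order. Padding with evolutions of an unused register increases $T$ to any desired value. Adaptive durations with worst-case total $T$ are covered, up to arbitrarily small error, by cutting time into short slices.

The Lie--Trotter formula gives the following standard fact.

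\begin{lemma}\label{lem:sim}
Let $\norm H_\infty\le B$ with $B$ known. Let $(w_j)$ be a probability vector, let $U_j$ be known unitaries on $AW$, and let $L_0$ be a known Hermitian operator. Evolution under $\sum_jw_jU_j(H\otimes\dI)U_j^\dagger+L_0$ for time $t$ can be implemented to any accuracy with total forward evolution time $t$.
\end{lemma}

We ignore these arbitrarily small errors. For traceless $H$, the controlled Hamiltonian has this form, so controlled evolution adds no power. Each of our testers prepares $\ket\Omega$, evolves under some effective Hamiltonian $L$, and rejects if the state has left $\ket\Omega$.

\begin{lemma}[Escape probability]\label{lem:escape}
Let $L$ be Hermitian and $m_j=\bra\Omega L^j\ket\Omega$. If $m_1=0$, then
$1-|\bra\Omega e^{-\ii tL}\ket\Omega|^2\ge t^2m_2-t^4m_4/3$.
\end{lemma}

\begin{proof}
The left side equals $\E[1-\cos t(\lambda-\lambda')]$, where $\lambda,\lambda'$ are independent samples from the spectral measure of $L$ in $\ket\Omega$. Use $1-\cos x\ge x^2/2-x^4/24$, together with $\E(\lambda-\lambda')^2=2m_2$ and $\E(\lambda-\lambda')^4=2m_4+6m_2^2\le8m_4$.
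\end{proof}

\section{Lower bounds for Hamiltonian property testing}

Throughout this section, $\eps\le1/6$ and $n$ exceeds a sufficiently large absolute constant.

\subsection{Reduction to a Laplacian}

Let $\partial_Q$ be the derivative with respect to $H$ in direction $Q$, and let $\nabla^2=d^{-2}\sum_{Q\in\dP}\partial_Q^2$. For a fixed tester and a random background $K$, define the \emph{sensitivity}
\[
\sens(K)=\sup_{H_0=H_0^\dagger}\big|\E_K\,\nabla^2p(H_0+K)\big| .
\]

\begin{lemma}\label{lem:heat}
Let $|S|\le d^2/2$ and consider a correct tester for $\Pi_S$. Let $K\in\Pi_S$ be random. Suppose that, with probability at least $0.98$, it satisfies $\norm K_\infty\le B-1$ and any further promise made about the background. Then $\sens(K)\ge1/(8\eps^2)$.
\end{lemma}

\begin{proof}
Let $G=d^{-1}\sum_{Q\ne\dI}g_QQ$ with independent standard Gaussians $g_Q$. This is the traceless part of a GUE matrix with limiting spectrum $[-2,2]$. Moreover, $d^2\norm{G^\perp}_2^2$ is chi-squared with at least $d^2/2-1$ degrees of freedom. So with probability at least $0.99$ we have both $\norm G_\infty\le3$ and $\norm{G^\perp}_2\ge1/2$. In that case $V=2\eps G$ satisfies $\norm V_\infty\le6\eps\le1$ and $\norm{V^\perp}_2\ge\eps$. Correctness implies
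\[
\E\,p(K)-\E\,p(K+2\eps G)\ge\tfrac23\cdot0.98-\tfrac13-0.03>\tfrac14 .
\]
Since $\partial_\dI p=0$, Gaussian integration by parts gives
$\frac{\mathrm d}{\mathrm dv}\E\,p(K+\sqrt vG)=\frac12\E\,\nabla^2p(K+\sqrt vG)$.
Conditioning on $G$ bounds this derivative by $\sens(K)/2$ in absolute value. Integrating over $0\le v\le4\eps^2$ yields $1/4\le2\eps^2\sens(K)$.
\end{proof}

\subsection{A monotone observable}

Fix a tester of duration $T$, a Hermitian $H_0$, and a set $S_0$ of $m$ non-identity Pauli strings. Put $K(x)=\sum_{P\in S_0}x_PP$. We draw $x\in\mathbb R^m$ with density $|b(x)|^2$, where $b$ is a Schwartz function to be chosen.

Let $U_x(t,s)$ be the propagator of the tester on input $H_0+K(x)$, including its controls, between elapsed evolution times $s$ and $t$. Let $\psi_x(t)$ be its state. Define
\[
\phi_{x,Q}(t)=\partial_Q\psi_x(t)=-\ii\int_0^tU_x(t,s)Q\psi_x(s)\,\mathrm ds,\qquad\xi_x(t)=U_x(T,t)^\dagger M\psi_x(T).
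\]
Duhamel's formula also gives $\partial_Q^2\psi_x(T)=-2\ii\int_0^TU_x(T,t)Q\phi_{x,Q}(t)\,\mathrm dt$. Hence
\begin{equation}\label{eq:second}
\partial_Q^2p=2\bra{\phi_{x,Q}(T)}M\ket{\phi_{x,Q}(T)}+4\,\mathrm{Im}\int_0^T\bra{\xi_x(t)}Q\ket{\phi_{x,Q}(t)}\,\mathrm dt .
\end{equation}

\paragraph{Purification.}
Introduce $n$-qubit registers $R,R'$ with the orthonormal basis $\ket{e_Q}=(\bar Q\otimes\dI)\ket\Omega_{RR'}$, and the isometry
\[
\cJ=d^{-1}\sum_{Q\in\dP}Q_A\otimes\ket{e_Q}.
\]
From now on $\omega$ acts on $AR$. By \eqref{eq:omega}, $\cJ=d\,\omega\,(\dI_A\otimes\ket\Omega_{RR'})$. Therefore $\omega\cJ=\cJ$ and $\cJ^\dagger X_R\,\cJ=\tau(X)\dI$. Consider the vector-valued Schwartz functions of $x$
\[
\Psi(t)=b\,\psi(t),\qquad\Xi(t)=b\,\xi(t),\qquad\Phi(t)=b\,d^{-1}\sum_Q\phi_Q(t)\otimes\ket{e_Q}.
\]
Norms and inner products of these vectors include the integral over $x$. We have $\norm\Psi=1$, $\norm\Xi\le1$ and $\Phi(0)=0$. Between controls,
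$\partial_t\Phi=-\ii(H_0+K(x))\Phi-\ii\cJ\Psi$.
This equation and \eqref{eq:second} imply
\begin{align}
\sup_{t\le T}\norm{\Phi(t)}^2&\le2\int_0^T|\ip{\cJ\Psi}{\Phi}|\,\mathrm dt,\label{eq:growth}\\
|\E\,\nabla^2p(H_0+K(x))|&\le4\int_0^T\big(|\ip{\cJ\Psi}{\Phi}|+|\ip{\cJ\Xi}{\Phi}|\big)\,\mathrm dt.\label{eq:lap}
\end{align}

\paragraph{Conjugate variables.}
We apply the unitary Fourier transform in $x$, with conjugate variables $y_P=\ii\partial/\partial x_P$, and keep the same names for the vectors. Then $x_P=-\ii\partial/\partial y_P$, and the equation of motion becomes
\[
\partial_t\Phi=-\sum_{P\in S_0}P_A\,\partial_{y_P}\Phi-\ii H_0\Phi-\ii\cJ\Psi .
\]
Let $\Lambda(t,y)$ be a Hermitian matrix acting on $R$ that is smooth and bounded, with bounded first derivatives. It commutes with $H_0$ and with all controls. Integration by parts in $y$ gives
\begin{equation}\label{eq:progress}
\bra{\Phi(T)}\Lambda\ket{\Phi(T)}=\int_0^T\Big(\bra\Phi\dot\Lambda\ket\Phi+2\,\mathrm{Im}\ip{\Lambda\Phi}{\cJ\Psi}\Big)\mathrm dt,
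\qquad\dot\Lambda:=\partial_t\Lambda+\sum_{P\in S_0}P_A\otimes\partial_{y_P}\Lambda .
\end{equation}

Now let $f=\sum_{P\in S_0\cup\{\dI\}}c_P\chi(P,\cdot)$ be nonnegative with $f(\dI)>0$, and put
\[
\Gamma(t,y)=c_\dI\,t+\sum_{P\in S_0}c_P\,y_P\,\bar P_R,\qquad F:=\dot\Gamma=\sum_{P\in S_0\cup\{\dI\}}c_P\,P_A\otimes\bar P_R .
\]
The Bell state $(Q\otimes\dI)\ket\Omega$ is an eigenvector of $F$ with eigenvalue $f(Q)$. Consequently,
\begin{equation}\label{eq:F}
F\ge f(\dI)\,\omega\ge0,\qquad F\cJ=f(\dI)\,\cJ .
\end{equation}
This is where the direction of time matters: inverse evolution would flip the sign of the terms $P\ne\dI$ in $\dot\Gamma$.

\subsection{General properties}

\begin{lemma}\label{lem:general}
For every $S$ and $T>0$ there is a random $K\in\Pi_S$ such that every tester of duration $T$ has $\sens(K)\le32\,T^2/\sqrt{D(S)}$.
\end{lemma}

\begin{proof}
Take $S_0=S$ and an optimal $f$ in \eqref{eq:dual}, so that $c_\dI=1$ and $f(\dI)=D:=D(S)$. Choose $b$ so that its Fourier transform is smooth and supported in $\{y:\sum_P|y_P|\le T\}$.

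\emph{Step 1: $\Gamma+T\ge0$ on the support of $\Phi$.}
The function $x\mapsto\phi_{x,Q}(t)$ is entire, and for real $x,u$ we have
\[
\norm{\phi_{x+\ii u,Q}(t)}\le t\,e^{t\lambda_{\max}(K(u))}.
\]
The map $u\mapsto\lambda_{\max}(K(u))$ is the support function of the compact convex set
$\mathcal C=\{(\Tr[\rho P])_{P\in S}:\rho\text{ a state}\}$.
By the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hor90}, an entire function with this growth is the Fourier transform of a distribution supported in $t\,\mathcal C$. Multiplication by $b$ is a convolution in $y$. So every $y$ in the support of $\Phi(t)$ has the form $y_P=y_P^0+t\Tr[\rho P]$ with $\sum_P|y^0_P|\le T$. At such a point,
\[
\Gamma+T=\Big(T+\sum_{P\in S}c_Py^0_P\bar P\Big)+t\,d\;\overline{\E_Q[f(Q)\,Q\rho Q]}\;\ge\;0,
\]
because $|c_P|\le1$ and $f\ge0$.

\emph{Step 2: the progress estimate.}
Let $a>0$ and $\Lambda=-a(\Gamma+T+a)^{-1}$, cut off smoothly outside a neighbourhood of the compact support of $\Phi$ in $(t,y)$. On that support $\Lambda\le0$. Differentiating the resolvent and using \eqref{eq:F} gives
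\[
\dot\Lambda=a^{-1}\Lambda F\Lambda\ge(D/a)\,\Lambda\omega\Lambda .
\]
Put $\nu(t)=\norm{\omega\Lambda\Phi(t)}$. Since $\cJ=\omega\cJ$, identity \eqref{eq:progress} yields $(D/a)\int_0^T\nu^2\le2\int_0^T\nu$. By Cauchy--Schwarz,
\begin{equation}\label{eq:nu}
\int_0^T\nu\,\mathrm dt\le\frac{2aT}{D}.
\end{equation}

\emph{Step 3: removing $\Lambda$.}
We have $1+\Lambda=(\Gamma+T)(\Gamma+T+a)^{-1}$, and $\gamma^2/(\gamma+a)^2\le\gamma/(4a)$ for $\gamma\ge0$. So \eqref{eq:omega} gives, at every point of the support,
\[
\norm{\omega(1+\Lambda)}_\infty^2=\tau\big((1+\Lambda)^2\big)\le\frac{\tau(\Gamma+T)}{4a}\le\frac{T}{2a}.
\]
Let $\cI=\int_0^T\norm{\omega\Phi}\,\mathrm dt$. Then $\norm\Phi^2\le2\cI$ by \eqref{eq:growth}. Writing $\omega=-\omega\Lambda+\omega(1+\Lambda)$ and using \eqref{eq:nu}, we get
\[
\cI\le\frac{2aT}D+\sqrt{\frac{T^3\cI}{a}}\le\frac{2aT}D+\frac\cI2+\frac{T^3}{2a}.
\]
The choice $a=T\sqrt D/2$ gives $\cI\le4T^2/\sqrt D$. The right side of \eqref{eq:lap} is at most $8\cI$, and $H_0$ was arbitrary.
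\end{proof}

\begin{theorem}\label{thm:lower-general}
If $n$ is sufficiently large, $\eps\le1/6$ and $|S|\le4^n/2$, then $T(S,\eps)\ge D(S)^{1/4}/(16\eps)$.
\end{theorem}

\begin{proof}
Let $T$ be smaller than this bound, and take $K$ from Lemma~\ref{lem:general}. Its distribution does not depend on the tester, so we can fix $B$ with $\Pr[\norm K_\infty\le B-1]\ge0.98$. Every tester of duration $T$ has $\sens(K)<1/(8\eps^2)$. By Lemma~\ref{lem:heat}, none is correct.
\end{proof}

\subsection{Locality}

For commuting backgrounds, Gaussian couplings of explicit strength suffice, and we can choose a different function of $\Gamma$.

\begin{lemma}\label{lem:commuting}
Suppose the strings in $S_0$ commute. Let $f=\sum_{P\in S_0\cup\{\dI\}}c_P\chi(P,\cdot)\ge0$ with $f(\dI)>0$. Let $K=K(x)$ with independent $x_P\sim\mathcal N(0,\eta^2)$. Then every tester of duration $T$ has
\[
\sens(K)\le32\pi\,T\Big(2T+\frac1\eta\Big)\frac{\sqrt{\E f^2}}{f(\dI)} .
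\]
\end{lemma}

\begin{proof}
Let $b$ be the square root of the Gaussian density. Put
\[
a=(2T+1/\eta)\sqrt{\E f^2},\qquad\Lambda=\arctan(\Gamma/a),\qquad h=(1+\Gamma^2/a^2)^{-1}.
\]
The operators $\bar P_R$, $P\in S_0$, commute with each other and with $F$. Hence $\dot\Lambda=hF/a$.

Let $\Theta\in\{\Psi,\Xi\}$. We have $\norm{\partial_{x_P}b}=1/(2\eta)$, and the $x_P$-derivatives of $\psi_x$ and $\xi_x$ have norm at most $2T$. So $\norm{y_P\Theta}\le2T+1/\eta$. Using $\cJ^\dagger\Gamma^2\cJ=\tau(\Gamma^2)$ and $\sum_Pc_P^2=\E f^2$, we find
\[
\norm{h^{-1/2}\cJ\Theta}^2=\norm\Theta^2+a^{-2}\Big(c_\dI^2t^2\norm\Theta^2+\sum_{P\in S_0}c_P^2\norm{y_P\Theta}^2\Big)\le2 .
\]
Put $\nu(t)=f(\dI)^{-1/2}\norm{h^{1/2}F^{1/2}\Phi(t)}$ and $\cI=\int_0^T\nu\,\mathrm dt$. By \eqref{eq:F}, $\cJ=f(\dI)^{-1/2}F^{1/2}\cJ$. Since $F$, $h$ and $\Lambda$ commute, Cauchy--Schwarz gives
\[
|\ip{\cJ\Theta}{\Phi}|\le\sqrt2\,\nu,\qquad|\ip{\cJ\Psi}{\Lambda\Phi}|\le\tfrac\pi2\sqrt2\,\nu .
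\]
In particular $\norm{\Phi(T)}^2\le2\sqrt2\,\cI$ by \eqref{eq:growth}. Now \eqref{eq:progress} implies
\[
\frac{f(\dI)}{a}\cdot\frac{\cI^2}{T}\le\frac{f(\dI)}a\int_0^T\nu^2\,\mathrm dt\le\frac\pi2\norm{\Phi(T)}^2+\sqrt2\pi\,\cI\le2\sqrt2\pi\,\cI .
\]
Thus $\cI\le2\sqrt2\pi\,Ta/f(\dI)$. The right side of \eqref{eq:lap} is at most $8\sqrt2\,\cI$.
\end{proof}

Let $S_0$ consist of the $Z$-strings of weights $2,4,\dots,2r$, and take
\[
f(Q)=\Big(\sum_{i=1}^n\chi(Z_i,Q)\Big)^{2r}.
\]
The signs $\chi(Z_i,Q)$ are independent and uniform, so $\E f^2\le(4r-1)!!\,n^{2r}\le(2rn)^{2r}$. Also $f(\dI)=n^{2r}$. For the Gaussian background on this $S_0$, Lemma~\ref{lem:commuting} therefore gives
\begin{equation}\label{eq:SK}
\sens(K)\le32\pi\,T\,(2T+1/\eta)\,(2r/n)^r .
\end{equation}

\begin{theorem}\label{thm:lower-local}
Let $n$ be sufficiently large, $\eps\le1/6$, $2\le k\le n/2$ and $r=\lfloor k/2\rfloor$. Then
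\[
T(S_k,\eps)\ge\frac1{50\,\eps}\Big(\frac n{2r}\Big)^{r/2}.
\]
For $k\in\{2,3\}$, this holds already for some $B=O(n)$ and for backgrounds of the form $\sum_{i<j}J_{ij}Z_iZ_j$.
\end{theorem}

\begin{proof}
We have $|S_k|\le4^n/2$. Suppose a correct tester uses at most the stated time $T$, and pad it to duration $T$. With $\eta=1/T$, \eqref{eq:SK} gives $\sens(K)\le96\pi/(2500\,\eps^2)<1/(8\eps^2)$. For large enough $B$ this contradicts Lemma~\ref{lem:heat}.

For $r=1$, $K$ is a Sherrington--Kirkpatrick Hamiltonian with $\eta=O(\eps/\sqrt n)$. Each of its $2^n$ eigenvalues is Gaussian with variance at most $\eta^2n^2$. A union bound gives $\norm K_\infty=O(\eps n)$ with probability at least $0.98$.
\end{proof}

\subsection{Sparse backgrounds}

\begin{theorem}\label{thm:lower-sparse}
There is an absolute constant $c>0$ such that the following holds for sufficiently large $n$, for $\eps\le1/6$ and for $1\le\Delta\le\lceil\log_2n\rceil$. Let $S$ contain all $Z_iZ_j$, let $|S|\le4^n/2$, and let $B=n$. Testing $\Pi_S$ requires total evolution time greater than $c\,n^{\Delta/(4\Delta+4)}/\eps$. This holds even under the promise that $K=\sum_{i<j}J_{ij}Z_iZ_j$ has an interaction graph of degree at most $\Delta$ and satisfies $\sum_j|J_{ij}|\le1$ for all $i$.
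\end{theorem}

\begin{proof}
Consider a tester of duration $T=c\,n^{\Delta/(4\Delta+4)}/\eps$.

\emph{Step 1: the tester sees only low frequencies.}
For Hermitian $H_1$, the function $u(x)=p(H_1+xZ_iZ_j)$ is bounded on $\mathbb R$ and extends to an entire function of exponential type at most $2T$. Its Fourier transform is therefore supported in $[-2T,2T]$. So $u$ equals its convolution with a Schwartz function whose Fourier transform is $1$ on $[-3T,3T]$ and vanishes outside $[-4T,4T]$. It follows that $\E\,u(x)$ depends only on the characteristic function of $x$ on $[-4T,4T]$.

\emph{Step 2: a sparse variable with a Gaussian component.}
Fix a real, even Schwartz function $\kappa$ with $\int e^{\ii sx}\kappa(x)\,\mathrm dx=1$ for $|s|\le4$. For $\eta>0$, let $\lambda(x)=\frac12\eta^2T^3\kappa''(Tx)$, with positive and negative parts $\lambda_\pm$. Integrating by parts twice,
\[
\int(e^{\ii sx}-1)\lambda(x)\,\mathrm dx=-\tfrac12\eta^2s^2\qquad\text{for }|s|\le4T .
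\]
Let $x_\pm$ be compound Poisson variables with characteristic functions $\exp\int(e^{\ii sx}-1)\lambda_\pm(x)\,\mathrm dx$. On $[-4T,4T]$, the characteristic function of $x_+$ agrees with that of $x_-$ plus an independent $\mathcal N(0,\eta^2)$ variable.

Let $K_+$, $K_-$ and $K_\eta$ be independent Ising Hamiltonians whose couplings are independent copies of $x_+$, $x_-$ and $\mathcal N(0,\eta^2)$, respectively. Applying Step~1 to one coupling at a time gives
\[
\E\,p(H_0+K_+)=\E\,p(H_0+K_-+K_\eta)\qquad\text{for all }H_0 .
\]
Applying $\nabla^2$ in $H_0$ and conditioning on $K_-$ shows $\sens(K_+)\le\sens(K_\eta)$.

\emph{Step 3: parameters.}
The variable $x_+$ is a sum of $\mathrm{Poisson}(\theta)$ many jumps, where $\theta=\int\lambda_+=c_0\eta^2T^2$ for an absolute constant $c_0>0$. Each jump is distributed as $\zeta/T$, where $\zeta$ has a fixed, rapidly decaying density. Choose $\eta$ so that
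\[
n\theta=(100n)^{-1/(\Delta+1)}.
\]
The couplings at a given qubit contain more than $\Delta$ jumps with probability at most $(n\theta)^{\Delta+1}=1/(100n)$. The expected total number of jumps is at most $n$, so with probability $1-o(1)$ all of them have $|\zeta|\le n^{1/16}$. For large $n$ we have $\Delta n^{1/16}\le T$. Hence $K_+$ satisfies the promises, and $\norm{K_+}_\infty\le n/2$, with probability at least $0.98$.

Finally, \eqref{eq:SK} with $r=1$ and $1/\eta=T\sqrt{c_0/\theta}$ gives
\[
\sens(K_+)=O\Big(\frac{T^2}{n\sqrt\theta}\Big)=O\big(T^2n^{-\Delta/(2\Delta+2)}\big)=O(c^2/\eps^2).
\]
For small enough $c$, Lemma~\ref{lem:heat} shows that the tester is not correct.
\end{proof}

\section{Upper bounds for Hamiltonian property testing}

The testers use an $n$-qubit ancilla, and we identify $X$ with $X\otimes\dI$. Let $E_0=\omega$. Let $E_1$ project onto the Bell states indexed by $P\notin S\cup\{\dI\}$, and let $E_2=\dI-E_0-E_1$. Define
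\[
\cZ_\pm(X)=\sum_{j=0}^2E_jXE_j\pm(E_0XE_1+E_1XE_0).
\]
The map $\cZ_+$ is the average of the identity and conjugation by $\dI-2E_2$. It implements the Zeno confinement of \cite{KL25}. The map $\cZ_-$ is $\cZ_+$ followed by conjugation by $\dI-2E_0$. So Lemma~\ref{lem:sim} applies to both. For traceless Hermitian $X$ on the system,
\begin{equation}\label{eq:Z}
\cZ_\pm(X)\ket\Omega=\pm X^\perp\ket\Omega,\qquad\norm{X^\perp\ket\Omega}=\norm{X^\perp}_2 .
\end{equation}

\begin{remark}[Inverse evolution]\label{rem:inverse}
With access to $-H$ one can simulate $\frac12\cZ_+(H)+\frac12\cZ_-(-H)=E_0HE_1+E_1HE_0$. The escape probability is then $\sin^2(t\norm{H^\perp}_2)$. A constant number of runs with uniformly random $t\in[0,\pi/\eps]$ test $\Pi_S$ in time $O(1/\eps)$, for any $B$. For locality, this also follows by rescaling \cite[Theorem~4]{KL25}.
\end{remark}

\subsection{General properties}

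\begin{theorem}\label{thm:upper-general}
Let $S_0\subseteq S$, and suppose the background is promised to lie in $\Pi_{S_0}$. Then $\Pi_S$ can be tested in total forward evolution time $O(D(S_0)^2/\eps^2)$, for every $B$. In particular, $T(S,\eps)=O(D(S)^2/\eps^2)$.
\end{theorem}

\begin{proof}
Let $D=D(S_0)$, let $\mu$ be optimal in \eqref{eq:D}, and write $\mathcal M(X)=\sum_Q\mu(Q)QXQ$. By Lemma~\ref{lem:sim}, we can evolve at unit cost under each of
\[
L_\pm=\tfrac1D\big(\cZ_\pm(H)+\cZ_+(\mathcal M(H))\big).
\]
Since $\mathcal M(K)=-K$,
\[
L_+=\cZ_+\Big(\frac{V+\mathcal M(V)}D\Big),\qquad L_-=L_+-\frac2D(E_0HE_1+E_1HE_0).
\]
Thus $\norm{L_+}_\infty\le1$ and $\norm{L_-}_\infty\le1+2\norm{H^\perp}_2\le3$.

If $H\in\Pi_S$, then $\mathcal M(H)\in\Pi_S$, so $L_\pm\ket\Omega=0$ by \eqref{eq:Z} and the state never escapes. If $\norm{H^\perp}_2\ge\eps$, then $\norm{(L_+-L_-)\ket\Omega}\ge2\eps/D$. So for one of the two signs, $m_2\ge\eps^2/D^2$. Both signs have $m_1=0$ and $m_4\le9m_2$. By Lemma~\ref{lem:escape}, the escape probability at $t=1/3$ is at least $2m_2/27$. It suffices to run each of the two experiments $O(D^2/\eps^2)$ times.
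\end{proof}

Together with $D(S_k)\le1+|S_k|$, this gives the bound $O(n^{2k}/\eps^2)$ in Theorem~\ref{inf:local}.

\subsection{Two- and three-locality}

Conjugating each qubit by an independent uniform element of $\{X,Y,Z\}$ defines a Pauli channel $\mathcal T$ with multiplier $(-1/3)^w$ at weight $w$. The channel $\cF_1=(\mathrm{id}+3\mathcal T)/4$ annihilates weight one and has multiplier at least $2/9$ at all higher weights. The channel $\cF_3=(\mathrm{id}+27\mathcal T)/28$ annihilates weight three and has multiplier at least $2/63$ at all higher weights. It remains to remove weight two.

\begin{lemma}\label{lem:repair}
There is an absolute constant $\beta>0$ with the following property. Let $N\ge n$, let $Q_1,\dots,Q_N$ be independent uniform Pauli strings, and put $\mathcal A(X)=\frac1N\sum_jQ_jXQ_j$. With probability tending to $1$ as $N\to\infty$, uniformly in $n$, one can construct from the $Q_j$ a Pauli channel $\mathcal R$ such that
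\begin{enumerate}
\item $\mathcal A+\mathcal R/\beta$ annihilates all strings of weight two, and
\item the multipliers of $\mathcal R$ at all weights $w\ge3$ are at most $N^{-4/5}$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Denote the $3n$ strings of weight one by $\sigma_u$. The vectors $z_j=(\chi(\sigma_u,Q_j))_u$ are independent, centred and isotropic. Each consists of independent bounded triples, so it is subgaussian with an absolute constant. Let $\mathsf M=\frac1N\sum_jz_jz_j^{\mathsf T}-\dI$. Its diagonal vanishes, and for $u,v$ on different qubits, $\mathcal A$ has multiplier $\mathsf M_{uv}$ at $\sigma_u\sigma_v$.

The sample covariance bound for subgaussian vectors \cite[Theorem~4.6.1]{Ver18} gives $\norm{\mathsf M}_\infty\le C$ with probability at least $1-2e^{-N}$, for an absolute constant $C\ge1$. Hoeffding's inequality gives $\max_{u,v}|\mathsf M_{uv}|\le N^{-2/5}$ with probability at least $1-18N^2e^{-N^{1/5}/2}$. Assume that both bounds hold.

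Let $\mathsf A_{uv}=-\operatorname{arsinh}(\mathsf M_{uv}/(2C))$. Since $|\operatorname{arsinh}x-x|\le|x|^3$, we have $\norm{\mathsf A}_\infty\le\frac12+3nN^{-6/5}\le1$ for large $N$. Draw $g\sim\mathcal N(0,\dI+\mathsf A)$. On each qubit, apply the Pauli channel with multipliers $\frac13\sin g_u$ at its three operators $\sigma_u$. This is possible because any three multipliers in $[-\frac13,\frac13]$ define a channel. Let $\mathcal R$ be the average over $g$.

The multiplier of $\mathcal R$ at $\sigma_u\sigma_v$ is
\[
\tfrac19\E[\sin g_u\sin g_v]=\frac{\sinh\mathsf A_{uv}}{9e}=-\frac{\mathsf M_{uv}}{18eC}.
\]
This proves the first claim with $\beta=1/(18eC)$.

Now consider a string $\prod_{u\in U}\sigma_u$ of weight $w=|U|\ge3$. For $s\in\{\pm1\}^U$ put $\ell(s)=\frac12\sum_{u,v\in U}\mathsf A_{uv}s_us_v$. Then $|\ell|\le w/2$ and $|\ell|\le w^2N^{-2/5}/2$. Expanding the sines into exponentials gives, for uniform $s$,
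\[
\Big|\E\prod_{u\in U}\sin g_u\Big|=e^{-w/2}\Big|\E_s\Big[e^{-\ell(s)}\prod_{u\in U}s_u\Big]\Big| .
\]
As $w\ge3$, the product $\prod_us_u$ is orthogonal to $1$ and $\ell$. So we may replace $e^{-\ell}$ by $e^{-\ell}-1+\ell$, which has absolute value at most $\ell^2e^{|\ell|}/2$. The multiplier is therefore at most $3^{-w}w^4N^{-4/5}/8\le N^{-4/5}$ in absolute value.
\end{proof}

\begin{theorem}\label{thm:upper-local}
For $k\in\{2,3\}$ and all $\eps\in(0,1)$, we have $T(S_k,\eps)=O(\sqrt n/\eps+\eps^{-3})$.
\end{theorem}

\begin{proof}
Let $\cF=\cF_1$ if $k=2$ and $\cF=\cF_1\cF_3$ if $k=3$. Then $\cF(H)$ is a sum of weight-two terms and $Y=\cF(H^\perp)$. Put $\delta=\norm Y_2$. We have $\norm{H^\perp}_2/150\le\delta\le1$, and $\norm Y_4\le7$ by \eqref{eq:four}.

Let $N=\max\{n,\lceil\eps^{-4}\rceil,N_0\}$ for a large absolute constant $N_0$. In one run we draw $Q_1,\dots,Q_N$, and we skip the run if the construction of Lemma~\ref{lem:repair} fails. Otherwise we evolve $\ket\Omega$ for time $t$ under
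\[
L=(\mathcal A+\mathcal R/\beta)(\cF(H))=\mathcal A(Y)+\mathcal R(Y)/\beta,
\]
at cost $(1+1/\beta)t$. If $H$ is $k$-local, then $L=0$.

Suppose $\norm{H^\perp}_2\ge\eps$, and let $L'=\mathcal A(Y)$. The operators $Y_j=Q_jYQ_j$ are independent, with $\E Y_j=0$ and $\E Y_j^2=\delta^2\dI$. Also $\tau(Y_iY_jY_iY_j)\le\tau(Y_i^2Y_j^2)$. Hence
\[
\E\,\tau(L'^2)=\frac{\delta^2}N,\qquad\E\,\tau(L'^4)\le\frac{3\delta^4}{N^2}+\frac{7^4}{N^3}\le C'\frac{\delta^4}{N^2}
\]
for an absolute constant $C'$, because $N\ge(150\delta)^{-4}$. Fix $c>0$ with $c^2\le3/(8C')$. If $c/2\le t\delta/\sqrt N\le c$, then Lemma~\ref{lem:escape} shows that the expected escape probability under $L'$ is at least $c^2/8$.

By Duhamel's formula, replacing $L'$ by $L$ changes the escape probability by at most
\[
2t\norm{L-L'}_2\le2t\delta N^{-4/5}/\beta=O(N^{-3/10}).
\]
So for large $N_0$, a run at such a time $t$ rejects with probability at least $c^2/16$, skipped runs included.

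We perform a constant number of runs at each time $t=2^jc\sqrt N$, for $0\le j\le\lceil\log_2(150/\eps)\rceil$. One of these times lies in the required range. The total evolution time is $O(\sqrt N/\eps)$.
\end{proof}

\subsection{Sparse backgrounds}

For a sparse background, it pays to learn $K$ coarsely and to tolerate the remainder.

\begin{theorem}\label{thm:upper-sparse}
Suppose the background is promised to be $2$-local, with Pauli coefficients in $[-1,1]$ and an unknown interaction graph of degree at most $\Delta$, where $\Delta\ge1$. Then $2$-locality can be tested in total forward evolution time
\[
O\Big(\Delta^2\log(n/\eps)\Big(\frac{n^{1/4}}\eps+\frac1{\eps^2}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Replacing $H$ by $\cF_1(H)$ preserves the promises and changes $\eps$ by a constant factor. So we may assume that $K$ and $V=\sum_Pv_PP$ have no terms of weight one. Let $J_{uv}$ be the coefficient of $\sigma_u\sigma_v$ in $K$. Each row of $J$ has at most $3\Delta$ nonzero entries.

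\emph{Step 1: isolating couplings.}
Keep each qubit independently with probability $\alpha=1/(100\Delta)$, and choose one of the three $\sigma_u$ uniformly on each kept qubit. Let $U$ be the set of chosen indices. Average $H$ over conjugations by the group generated by the chosen $\sigma_u$ and by all Paulis on the other qubits. Only products of chosen operators survive. In their eigenbasis, the result is a multilinear polynomial in $s\in\{\pm1\}^U$. Let $h_u(s)$ be its derivative with respect to $s_u$.

Rotate each kept qubit so that its chosen operator is $Z$. Prepare these qubits in $\ket+$, evolve for time $t$, and measure each in a random Pauli basis. Conditioned on $u,v\in U$, the expectation of $(X+\ii Y)\otimes(\dI+Z)$ on the two corresponding qubits is
\[
z_{uv}(t)=\E\big[e^{2\ii th_u(s)}\,\big|\,u,v\in U,\ s_v=1\big],
\]
where $s$ is uniform. With conditional probability at least $0.99$, no other neighbour of the qubit of $u$ is kept, and then $K$ contributes exactly $J_{uv}$ to $h_u$. The contribution of $V$ has conditional second moment at most $2r_u^2$, where
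\[
r_u^2=\sum_{P\text{ containing }\sigma_u}(\alpha/3)^{|P|-2}\,v_P^2,\qquad\sum_ur_u^2\le2\norm V_2^2\le2 .
\]
Here $|P|$ is the weight of $P$, and the factor $2$ in $2r_u^2$ accounts for conditioning on $s_v=1$. Therefore
\[
|z_{uv}(t)-e^{2\ii tJ_{uv}}|\le0.02+3tr_u .
\]

\emph{Step 2: estimating couplings.}
Use the times $t_j=2^{j-2}$, $j\ge0$, up to the first time $t_*\ge n^{1/4}/\eps$. By Hoeffding's inequality, $O(\Delta^2\log(n/\eps))$ runs per time give estimates $\hat z_{uv}(t_j)$ that are all accurate to $0.02$, with probability at least $0.9$. This costs total time $O(\Delta^2t_*\log(n/\eps))$.

Let $\hat J_{uv}\in[-1,1]$ be a number that satisfies $|\hat z_{uv}(t_j)-e^{2\ii t_j\hat J_{uv}}|\le0.1$ for the longest possible initial segment of indices $j$. The true value $J_{uv}$ satisfies this whenever $t_j\le\min\{t_*,1/(50r_u)\}$. For these $j$, the angles $\vartheta_j=2t_j(\hat J_{uv}-J_{uv})$ thus obey $|e^{\ii\vartheta_j}-1|\le0.2$. Since $|\vartheta_0|\le1$ and $\vartheta_{j+1}=2\vartheta_j$, induction gives $|\vartheta_j|\le1/4$ for all these $j$. If there is no such $j$, then $r_u>0.08$. In either case,
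\[
|\hat J_{uv}-J_{uv}|\le e_u\qquad\text{with}\qquad e_u=O(r_u+1/t_*).
\]
In each row of $\hat J$, keep only the $3\Delta$ entries of largest absolute value. If a nonzero entry of $J$ is discarded, then a zero entry was kept, so the discarded entry has $|J_{uv}|\le2e_u$. Row $u$ thus has squared error $O(\Delta e_u^2)$. Define $\hat K$ by reading each coefficient from the row of the lower-numbered qubit. Then
\[
1+\norm{K-\hat K}_2\le\sigma\qquad\text{for a known}\qquad\sigma=O\big(\sqrt\Delta\,(1+\eps n^{1/4})\big).
\]

\emph{Step 3: testing.}
Evolve $\ket\Omega$ under $L=\cZ_+(H-\hat K)$. By \eqref{eq:Z}, $L\ket\Omega=H^\perp\ket\Omega$. So the state never escapes if $H$ is $2$-local.

Otherwise $m_1=0$ and $m_2=\delta^2$, with $\delta=\norm{H^\perp}_2\ge\eps$. On the range of $E_0+E_1$, the operator $L$ is a compression of $H-\hat K$. Let $q=4+\log(1/\eps)$ and $1/q'=1/2-1/q$. H\"older's inequality, hypercontractivity and \eqref{eq:four} give
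\[
\sqrt{m_4}\le\norm{(H-\hat K)H^\perp}_2\le\norm{H-\hat K}_q\norm{H^\perp}_{q'}\le q\sigma\cdot\delta^{1-4/q}\norm{H^\perp}_4^{4/q}=O(q\sigma\delta).
\]
By Lemma~\ref{lem:escape}, there is a known time $t=\Theta(1/(q\sigma))$ at which the escape probability is at least $t^2\eps^2/2$. Repeating $O(1/(t\eps)^2)$ times costs total time $O(q\sigma/\eps^2)$. Adding the cost of Step~2 proves the theorem.
\end{proof}

\begin{thebibliography}{BLMT24}
\small

\bibitem[ACC+26]{ACC26} R.~R. Allen, M.~C. Caro, Y.~Chen, T.~Gur, and A.~Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996, 2026.

\bibitem[ADE25]{ADE25} S.~Arunachalam, A.~Dutt, and F.~Escudero Guti\'errez. Testing and learning structured quantum Hamiltonians. STOC 2025. arXiv:2411.00082.

\bibitem[BCO26]{BCO26} A.~Bluhm, M.~C. Caro, and A.~Oufkir. Hamiltonian property testing. \emph{Quantum}, 2026. arXiv:2403.02968.

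\bibitem[BHK24]{BHK24} P.~Ba{\ss}ler, M.~Heinrich, and M.~Kliesch. General, efficient, and robust Hamiltonian engineering. arXiv:2410.19903, 2024.

\bibitem[BLMT24]{BLMT24} A.~Bakshi, A.~Liu, A.~Moitra, and E.~Tang. Structure learning of Hamiltonians from real-time evolution. FOCS 2024.

\bibitem[BY23]{BY23} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

\bibitem[CLS25]{CLS25} Z.~Chen, J.~Li, and J.~Slote. Lower bounds for learning Hamiltonians from time evolution. arXiv:2509.20665, 2025.

\bibitem[DOS24]{DOS24} A.~Dutkiewicz, T.~E. O'Brien, and T.~Schuster. The advantage of quantum control in many-body Hamiltonian learning. \emph{Quantum}, 2024. arXiv:2304.07172.

\bibitem[ELZ26]{ELZ26} F.~Escudero Guti\'errez, J.~Lee, and S.~Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205, 2026.

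\bibitem[H\"or90]{Hor90} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 2nd edition, 1990.

\bibitem[HTFS23]{HTFS23} H.-Y. Huang, Y.~Tong, D.~Fang, and Y.~Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. \emph{Phys. Rev. Lett.} 130, 200403, 2023.

\bibitem[JWB02]{JWB02} D.~Janzing, P.~Wocjan, and T.~Beth. Complexity of decoupling and time reversal for $n$ spins with pair interactions: Arrow of time in quantum control. \emph{Phys. Rev. A} 66, 042311, 2002.

\bibitem[Kat68]{Kat68} T.~Kato. Smooth operators and commutators. \emph{Studia Math.} 31, 535--546, 1968.

\bibitem[KK26]{KK26} A.~Kale and J.~Kallaugher. Hamiltonian property testing via block encoding. arXiv:2611.41431, 2026.

\bibitem[KL25]{KL25} J.~Kallaugher and D.~Liang. Hamiltonian locality testing via Trotterized postselection. TQC 2025. arXiv:2505.06478.

\bibitem[KLY15]{KLY15} S.~Kimmel, G.~H. Low, and T.~J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. \emph{Phys. Rev. A} 92, 062315, 2015.

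\bibitem[Kri79]{Kri79} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.} 31, 16--30, 1979.

\bibitem[MO10]{MO10} A.~Montanaro and T.~J. Osborne. Quantum Boolean functions. \emph{Chicago J. Theor. Comput. Sci.}, 2010.

\bibitem[TW25]{TW25} E.~Tang and J.~Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787, 2025.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[WRJB02]{WRJB02} P.~Wocjan, M.~R\"otteler, D.~Janzing, and T.~Beth. Universal simulation of Hamiltonians using a finite set of control operations. \emph{Quantum Inf. Comput.} 2, 2002. arXiv:quant-ph/0109063.

\end{thebibliography}

\end{document}
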